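\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On Uniform Stability of Recurrence Theorems under Small
Violations of Algorithmic Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V'yugin showed that the ergodic theorem tolerates no unbounded computable
growth of the randomness deficiency uniformly over computable ergodic
measures. We show that recurrence theorems do tolerate such growth. We consider
the shift on binary sequences and a computable nondecreasing unbounded bound
$\sigma(n)$ on the deficiency of the first $n$ symbols.

Poincar\'e recurrence survives for all computable stationary measures if and
only if $\sum 2^{-\sigma(n)}=\infty$. It survives for all computable ergodic
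measures if and only if this sum is infinite or noncomputable. For Furstenberg
recurrence along $k$-term progressions, the tolerated deficiency is
$\log(n/r_k(n))$ up to a factor of four, where $r_k$ is the extremal function
of Szemer\'edi's theorem. Finally, for every $\sigma$ and every computable
stationary measure, a word that occurs once occurs with frequency at least
$c2^{-\sigma(n)}$ at all large times $n$, for some $c>0$.
\end{abstract}

\section{Introduction}

Many probability laws remain true for sequences that are slightly less than
Martin-L\"of random. The violation of randomness of a sequence $\omega$ with
respect to a computable measure $P$ is measured by the deficiency
$dm_P(\omega^n)=-\log P(\omega^n)-Km(\omega^n)$ of its prefixes, where $Km$ is
monotonic complexity. An unbounded nondecreasing computable function $\sigma$
is a degree of stability of a law if the law holds whenever
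$dm_P(\omega^n)\le\sigma(n)+O(1)$. For the fair coin, results of
Schnorr~\cite{Sch} and Vovk~\cite{Vov} give degrees $o(n)$ for the law of large
numbers and $o(\log\log n)$ for the law of the iterated logarithm.

V'yugin~\cite{V14} derived stability from the existence of a Schnorr test, and
so proved that Birkhoff's theorem is stable in each computable ergodic system.
The degree necessarily depends on the system. No single $\sigma$ serves all of
them, and the same is true of the Shannon--McMillan--Breiman theorem and of
universal compression~\cite{V01,V03,V14}.

These negative results concern convergence theorems. We ask about the other
classical family of results in ergodic theory. \emph{Do the recurrence theorems
have degrees of stability common to all computable stationary measures, and if
so, which ones?} We call such degrees uniform. Throughout, the transformation
is the shift on binary sequences, and recurrence means recurrence of words.

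Uniform degrees exist. By Corollary~\ref{cor-series}, $\sigma$ is a uniform
degree of the Poincar\'e recurrence theorem if and only if
$$
\sum_{n=1}^\infty 2^{-\sigma(n)}=\infty .
$$
Thus the deficiency $\log n+\log\log n$ is tolerated, and $\log n+2\log\log n$
is not. If only ergodic measures are admitted, the criterion is that the sum be
infinite \emph{or noncomputable}. Both statements are special cases of a series
test for the rate at which words return.

Theorem~\ref{th-freq} shows that a part of Birkhoff's theorem survives at every
level of deficiency. If $P$ is computable and stationary and
$dm_P(\omega^n)\le\sigma(n)+O(1)$, then each word occurring in $\omega$ occurs
at least $cn2^{-\sigma(n)}$ times in $\omega^n$, for some $c>0$ and all large
$n$. When $\sigma(n)\le a\log n+O(1)$ with $a<1$, the constant $c$ cannot be
replaced by any unbounded nondecreasing computable function
(Theorem~\ref{th-freq-neg}).

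For Furstenberg's multiple recurrence theorem~\cite{Fur}, the answer comes from
additive combinatorics. Let $r_k(n)$, $k\ge3$, be the largest size of a subset
of $\{1,\dots,n\}$ without $k$-term arithmetic progressions. By
Theorem~\ref{th-mult}, $\sigma$ is a uniform degree of recurrence along
$k$-term progressions if $\log(n/r_k(n))-\sigma(n)$ is unbounded above. By
Theorem~\ref{th-mult-neg}, the deficiency $4\log(n/r_k(n))$ can already destroy
this recurrence, even for an ergodic measure. Hence, up to a constant factor,
finding the uniform degrees of Furstenberg's theorem is the same problem as
finding the exponent in Szemer\'edi's theorem (Corollary~\ref{cor-mult}). We do
not know whether the factor $4$ can be reduced.

Recurrence of individual random points has been studied by Bienvenu et
al.~\cite{BDHMS}, by Downey, Nandakumar and Nies~\cite{DNN}, and recently by
Veltri~\cite{Vel}. These papers identify notions of randomness that guarantee
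recurrence to sets of a given complexity. For clopen sets Kurtz randomness
suffices, and V'yugin's condition then gives some degree of stability for each
given system. They do not consider the growth of the deficiency.

Our tools have the following sources. Proposition~\ref{suff} is a variant of
the coding argument in~\cite{V14}. Lemma~\ref{kac}, the main estimate, extends
the inequality in Kac's return time theorem~\cite{Kac}, up to a constant, to
windows containing many returns. The counting step in Theorem~\ref{th-mult} is
the one used by Shkredov~\cite{Shk04} for quantitative multiple recurrence.
Products of progression-free digit sets are classical. Odometers with poor
multiple recurrence were built by Eigen, Hajian and Halverson~\cite{EHH} and,
from Behrend's sets, by Shkredov~\cite{Shk06}. Our construction turns such
digit sets into a single sequence whose deficiency with respect to a stationary
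probability measure is controlled at every length.

\section{Preliminaries}

Let $\Omega=\{0,1\}^\infty$, and let $T$ be the left shift. We write $\omega^n$
for the prefix of $\omega$ of length $n$, $l(x)$ for the length of a word $x$,
and $\Gamma_x$ for the set of infinite extensions of $x$. Positions in words
are numbered from $0$. Logarithms are binary.

For a probability measure $P$ on $\Omega$ put $P(x)=P(\Gamma_x)$. The measure
is computable if this function of $x$ is computable, and stationary if $T$
preserves it. Ergodic measures are understood to be stationary.

For $A\subseteq\Omega$ put
$$
S^A_n(\omega)=|\{0\le i<n:T^i\omega\in A\}| .
$$
Let $N_u(x)$ be the number of possibly overlapping occurrences of a nonempty
word $u$ in $x$. If $A=\Gamma_u$, then
$S^A_n(\omega)=N_u(\omega^{n+l(u)-1})$. For stationary $P$, Birkhoff's theorem
implies that $\lim S_n^A/n$ is positive almost everywhere on $A$.

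We use the following standard facts about monotonic complexity $Km$ and prefix
complexity $KP$ (see~\cite{LiV}). First, $Km(x)\le KP(x)+O(1)$. Second, if
$\mu\ge0$ is lower semicomputable and $\sum_x\mu(x)<\infty$, then
$KP(x)\le-\log\mu(x)+O(1)$. Third, if $\nu$ is a computable measure, then
$Km(\omega^n)\ge-\log\nu(\omega^n)-O(1)$ for $\nu$-almost every $\omega$.

An \emph{order} is an unbounded nondecreasing computable function from the
positive integers to the nonnegative integers. Expressions such as
$c\sqrt{\log n}$, with rational $c>0$, stand for orders that differ from them
by a bounded amount. Put $dm_P(x)=-\log P(x)-Km(x)$, which is $+\infty$ if
$P(x)=0$. We call $\omega$ \emph{$(P,\sigma)$-random} if
$$
\sup_n\,\bigl(dm_P(\omega^n)-\sigma(n)\bigr)<\infty .
$$
An order $\sigma$ is a \emph{uniform degree} of a law $\Phi$ if $\Phi(\omega)$
holds for every computable stationary $P$ and every $(P,\sigma)$-random
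$\omega$. If this is required only for computable ergodic $P$, we speak of a
\emph{uniform degree for ergodic measures}.\footnote{The restriction to the
shift is essential, since it ties the length of a prefix to the elapsed time.
For any order $\sigma$, inserting zeros into a Martin-L\"of random sequence at
sufficiently sparse computable positions gives a sequence that has deficiency
at most $\sigma(n)+O(1)$ for the fair coin and is not Kurtz random. By
\cite[Theorem~2.8]{Vel}, it fails to recur under some computable ergodic
transformation.}

A series of uniformly computable nonnegative reals \emph{converges effectively}
if it converges at a computable rate. This holds exactly when its sum is a
finite computable real. The comparison test applies to effective convergence.

\section{Uniformly stable laws}

\subsection{A sufficient condition and an inequality of Kac type}

\begin{proposition}\label{suff}
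Let $P$ be a computable measure and $\sigma$ an order. Let $V_1,V_2,\dots$ be
uniformly enumerable sets of words such that
$$
\sum_{x\in V_i}2^{\sigma(l(x))}P(x)=O(4^{-i}).
$$
Then a $(P,\sigma)$-random sequence has a prefix in $V_i$ for only finitely
many~$i$.
\end{proposition}
{\it Proof}. The function $\mu(x)=\sum_{i:x\in V_i}2^{i+\sigma(l(x))}P(x)$ is
lower semicomputable and has a finite sum. Hence $Km(x)\le-\log\mu(x)+O(1)$.
For $x\in V_i$ this gives $dm_P(x)\ge\sigma(l(x))+i-O(1)$, with a constant
independent of $i$ and $x$. $\triangle$

\medskip
By Kac's theorem, the integral over $A$ of the first return time to $A$ is at
most $1$. The return time is the reciprocal of the frequency of $A$ in a window
containing one visit. The next lemma allows a window of length $n$ to contain
about $g(n)$ visits. The set $Y$ is needed only for ergodic measures; elsewhere
we take $Y=\Omega$.

\begin{lemma}\label{kac}
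Let $P$ be stationary, and let $B\subseteq A$ and $Y$ be measurable sets. Let
$g$ be a positive function on a set $G$ of positive integers such that both
$g(n)$ and $n/g(n)$ are nondecreasing on $G$. Let $\tau:B\to G$ be measurable,
and suppose that for all $\alpha\in B$, with $\tau=\tau(\alpha)$,
$$
g(\tau)\le S^A_\tau(\alpha)\le 2g(\tau),\qquad S^Y_\tau(\alpha)\ge\tau/4 .
$$
Then
$$
\int_B\frac{\tau}{g(\tau)}\,dP\le 224\,P(Y).
$$
\end{lemma}
{\it Proof}. By monotone convergence we may assume that $\tau\le t$ for some
integer $t$. Fix $\alpha\in\Omega$ and a positive integer $M$. Let $A'$ and
$Y'$ be the sets of times at which the orbit of $\alpha$ visits $A$ and $Y$.

To each $0\le s<M$ with $T^s\alpha\in B$ assign the integer interval
$I_s=[s,s+\tau(T^s\alpha))$. Such an interval $I$ has \emph{class}
$j\in\mathbb Z$ if $2^j\le|I|/g(|I|)<2^{j+1}$. In that case
\begin{equation}\label{dens}
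2^{-j-1}|I|\le|A'\cap I|\le2^{1-j}|I| .
\end{equation}

For each $j$, go through the intervals of class $j$ in increasing order of
their left endpoints. Select an interval if its left endpoint is not covered by
the intervals of class $j$ already selected. The selected intervals of class
$j$ are disjoint. Their union $R_j$ contains the left endpoints of all
intervals of class $j$, and these endpoints lie in $A'$. By (\ref{dens}),
\begin{equation}\label{sumR}
\sum_s\frac{|I_s|}{g(|I_s|)}\le\sum_j2^{j+1}|A'\cap R_j|\le4\sum_j|R_j| .
\end{equation}

We now show that the sets $R_j$ overlap little. Let $J$ be a selected interval
of class $j$, and let $i<j$. By (\ref{dens}), the selected intervals of class
$i$ contained in $J$ have total length at most
$$
2^{i+1}|A'\cap J|\le2^{i-j+2}|J| .
$$
At most two other selected intervals $I$ of class $i$ meet $J$. Each satisfies
$|I|<|J|$, because $n/g(n)$ is nondecreasing. Since $g$ is also nondecreasing,
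$$
|I|\le2^{i+1}g(|I|)\le2^{i+1}g(|J|)\le2^{i-j+1}|J| .
$$
Summing over $J$, we obtain $|R_i\cap R_j|\le2^{i-j+3}|R_j|$.

Put $R'_j=(R_j\cap Y')\setminus\bigcup_{i\le j-7}R_i$. Then
$$
|R'_j|\ge\frac14|R_j|-\sum_{d\ge7}2^{3-d}|R_j|=\frac18|R_j| .
$$
The sets $R'_j$ lie in $Y'\cap[0,M+t)$, and each integer belongs to at most
seven of them. Thus the right side of (\ref{sumR}) is at most
$4\cdot8\cdot7\,S^Y_{M+t}(\alpha)$. Integrating over $\alpha$ and using
stationarity, we get
$$
M\int_B\frac{\tau}{g(\tau)}\,dP\le224(M+t)P(Y).
$$
Divide by $M$ and let $M\to\infty$. $\triangle$

\subsection{A lower bound for ergodic averages}

\begin{theorem}\label{th-freq}
Let $P$ be a computable stationary measure, $\sigma$ an order, and $\omega$ a
$(P,\sigma)$-random sequence. Then for every word $u$ occurring in $\omega$,
$$
\liminf_{n\to\infty}\;2^{\sigma(n)}\,\frac{N_u(\omega^n)}{n}>0 .
$$
\end{theorem}
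{\it Proof}. A word occurs at least as often as any word containing it, so we
may assume that $u$ is a prefix of $\omega$. Put $\ell=l(u)$, $A=\Gamma_u$,
$S_n=S^A_n$ and $h(n)=n2^{-\sigma(n+\ell-1)}$. Let $G$ be the set of all $n$
such that $h(t)<h(n)$ for $1\le t<n$.

Fix $i\ge1$ and put $\epsilon=4^{-i}$. For $\alpha\in A$ let $\tau(\alpha)$ be
the least $n\ge1$ with $S_n(\alpha)<\epsilon h(n)$. Let $B\subseteq A$ be the
set where such an $n$ exists. On $B$ we have $\tau\ge2$, because $S_1=1$. For
$1\le t<\tau$,
$$
\epsilon h(t)\le S_t\le S_\tau<\epsilon h(\tau).
$$
Hence $\tau\in G$. Taking $t=\tau-1$ and using $h(\tau-1)\ge h(\tau)/2$, we
also get $S_\tau\ge\epsilon h(\tau)/2$. So Lemma~\ref{kac} applies with
$g=\epsilon h/2$ and $Y=\Omega$, and gives
$$
\int_B2^{\sigma(\tau+\ell-1)}\,dP\le112\cdot4^{-i}.
$$

Let $V_i=\{\alpha^{\tau(\alpha)+\ell-1}:\alpha\in B\}$. These sets are
prefix-free and uniformly decidable, and the last integral equals
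$\sum_{x\in V_i}2^{\sigma(l(x))}P(x)$. By Proposition~\ref{suff}, there is an
$i$ such that $\omega$ has no prefix in $V_i$. For this $i$ and all $n\ge\ell$,
$$
N_u(\omega^n)=S_{n-\ell+1}(\omega)\ge4^{-i}(n-\ell+1)2^{-\sigma(n)} .
\quad\triangle
$$

The theorem extends to any continuous $f\ge0$ that does not vanish identically
on the orbit of $\omega$. Such an $f$ dominates a positive multiple of the
indicator of $\Gamma_u$ for some $u$ occurring in $\omega$. Hence
$\frac1n\sum_{i<n}f(T^i\omega)\ge c2^{-\sigma(n)}$ for some $c>0$ and all
large~$n$.

\subsection{Stability of Poincar\'e recurrence}

A \emph{rate} is an unbounded computable rational-valued function $L$ on the
positive integers such that $L(1)=1$ and both $L(n)$ and $n/L(n)$ are
nondecreasing. Let $\Phi_L(\omega)$ be the statement
$$
\limsup_{n\to\infty}\;L(n)\frac{N_u(\omega^n)}{n}=\infty
\quad\mbox{for every word $u$ occurring in $\omega$.}
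$$
It holds almost surely for every stationary measure. For $L(n)=n$ it is the
\emph{Poincar\'e recurrence law}: a word that occurs once occurs infinitely
often.

The stability of $\Phi_L$ is governed by the series
\begin{equation}\label{series}
\sum_{n=1}^\infty2^{-\sigma(n)}\bigl(L(n+1)-L(n)\bigr).
\end{equation}
We first condense it. For $j\ge0$ let $m_j$ be the least power of two with
$L(m_j)\ge2^j$. Since $L(2n)\le2L(n)$, we have
\begin{equation}\label{mj}
2^j\le L(m_j)<2^{j+1},\qquad 1=m_0<m_1<m_2<\dots
\end{equation}

\begin{lemma}\label{cond}
The series (\ref{series}) converges if and only if $\sum_j2^{j-\sigma(m_j)}$
converges. The same holds for effective convergence.
\end{lemma}
{\it Proof}. Let $c_j$ be the sum of the terms of (\ref{series}) with
$m_j\le n<m_{j+1}$. By (\ref{mj}), $c_j\le4\cdot2^{j-\sigma(m_j)}$. For
$j\ge2$,
$$
c_{j-2}+c_{j-1}\ge2^{-\sigma(m_j)}\bigl(L(m_j)-L(m_{j-2})\bigr)
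\ge\tfrac12\,2^{j-\sigma(m_j)}.\quad\triangle
$$

\begin{theorem}\label{th-series}
Let $L$ be a rate, $\sigma$ an order, and $P$ a computable stationary measure.
If some $(P,\sigma)$-random sequence violates $\Phi_L$, then the series
(\ref{series}) converges. If in addition $P$ is ergodic, then it converges
effectively.
\end{theorem}
{\it Proof}. Let $\omega$ be such a sequence. As before, the word $u$
witnessing the violation may be taken to be a prefix of $\omega$. Put
$A=\Gamma_u$ and $S_n=S_n^A$. There is a positive integer $C$ such that
$$
S_n(\omega)\le g(n):=Cn/L(n)\quad\mbox{for all }n\ge1 .
$$
For $\alpha\in A$ let $\tau(\alpha)$ be the least $n$ with $S_n(\alpha)>g(n)$,
or $\infty$ if there is none. Put $E_j=\{\alpha\in A:\tau(\alpha)>m_j\}$. Then
$\omega\in E_j$ for all $j$.

Choose $j_0$ with $m_{j_0}\ge l(u)$. For $j\ge j_0$, membership in $E_j$ is
decidable from the first $m_{j+1}$ symbols. We claim that
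\begin{equation}\label{inf}
\inf_{j\ge j_0}2^{\sigma(m_{j+1})}P(E_j)>0 .
\end{equation}
Otherwise, given $i$, we can effectively find $j\ge j_0$ for which this product
is less than $4^{-i}$. Let $V_i$ consist of the words of length $m_{j+1}$ that
define $E_j$. Then $\omega$ has a prefix in every $V_i$, contrary to
Proposition~\ref{suff}.

By (\ref{inf}) and Lemma~\ref{cond}, it suffices to prove that
$\sum_j2^jP(E_j)$ converges, and converges effectively if $P$ is ergodic.

Since $g(n)=o(n)$, the time $\tau$ is finite almost everywhere on $A$. The
function $g$ is nondecreasing and $g\ge1$. So wherever $\tau$ is finite, we
have $\tau\ge2$ and
$$
g(\tau)<S_\tau\le g(\tau-1)+1\le2g(\tau).
$$
Also, $\tau>m_j$ implies $2^j\le L(\tau)$. Hence for every $J$, by
Lemma~\ref{kac},
\begin{equation}\label{tail}
\sum_{j\ge J}2^jP(E_j)\le2\int_{E_J\cap\{\tau<\infty\}}L(\tau)\,dP
\le448\,C\,P(Y),
\end{equation}
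provided that $S^Y_\tau\ge\tau/4$ on $E_J\cap\{\tau<\infty\}$. The choice
$J=0$, $Y=\Omega$ proves convergence.

Now let $P$ be ergodic. We have $P(A)>0$ because $dm_P(u)$ is finite. Fix a
rational $p$ with $0<p<P(A)$. Given a rational $\epsilon>0$, search for $t$
such that the set $Y=\{S_t\le pt\}$ has measure less than $\epsilon$. The
search ends by the ergodic theorem. Then compute $J$ with $m_J\ge2t$ and
$2^J\ge8C/p$.

Let $\alpha\in E_J$ have finite $\tau$. Then
$S_\tau(\alpha)\le2C\tau/L(\tau)\le p\tau/4$, and so
$$
\sum_{s=0}^{\tau-t}S_t(T^s\alpha)\le tS_\tau(\alpha)\le pt\,\tau/4 .
$$
This sum has at least $\tau/2$ terms, and at most $\tau/4$ of them exceed $pt$.
Thus $S^Y_\tau(\alpha)\ge\tau/4$. By (\ref{tail}), the tail starting at $J$ is
at most $448C\epsilon$. This proves effective convergence. $\triangle$

\subsection{Stability of multiple recurrence}

Let $k\ge3$. Call $\omega$ \emph{$k$-recurrent} if for every prefix $u$ of
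$\omega$ there is $d\ge1$ such that $u$ occurs in $\omega$ at the positions
$0,d,\dots,(k-1)d$. By Furstenberg's theorem this holds almost surely for every
stationary measure.

Since $n/r_k(n)$ need not be monotone, we put
$$
\theta_k(n)=\max_{m\le n}\lfloor\log(m/r_k(m))\rfloor .
$$
This function is an order, because $r_k(n)=o(n)$ by Szemer\'edi's
theorem~\cite{Sze}. For $m\le n$ we have
$r_k(n)\le\lceil n/m\rceil r_k(m)\le2nr_k(m)/m$. Therefore
\begin{equation}\label{theta}
\bigl|\theta_k(n)-\log(n/r_k(n))\bigr|\le1 .
\end{equation}

\begin{theorem}\label{th-mult}
Let $k\ge3$. Every order $\sigma$ with $\sup_n(\theta_k(n)-\sigma(n))=\infty$
is a uniform degree of $k$-recurrence.
\end{theorem}
{\it Proof}. Let $P$ be computable and stationary. Suppose that a prefix $u$ of
$\omega$, of length $\ell$, witnesses that $\omega$ is not $k$-recurrent. For
$n\ge\ell$ put $n'=n-\ell+1$. Let $F_n$ be the set of all $\alpha\in\Gamma_u$
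for which there is no $d\ge1$ with $(k-1)d<n'$ such that $u$ occurs in $\alpha$
at $0,d,\dots,(k-1)d$. Membership in $F_n$ is decidable from $\alpha^n$, and
$\omega\in F_n$.

For any $\alpha\in\Omega$, the set $\{0\le s<n':T^s\alpha\in F_n\}$ contains no
$k$-term progression. Indeed, $u$ would occur at all terms of such a
progression, so its first term could not belong to the set. Hence
$S^{F_n}_{n'}\le r_k(n)$ everywhere. Integrating, and using $n\le\ell n'$ and
(\ref{theta}), we get
$$
P(F_n)\le r_k(n)/n'\le2\ell\,2^{-\theta_k(n)} .
$$
Given $i$, compute $n\ge\ell$ with $\theta_k(n)-\sigma(n)\ge2i$, and let $V_i$
consist of the words of length $n$ that define $F_n$. By
Proposition~\ref{suff}, $\omega$ is not $(P,\sigma)$-random. $\triangle$

\section{Instability of recurrence}

\subsection{Instability results}

Each of the three theorems above has a converse.

\begin{theorem}\label{th-series-neg}
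Let $L$ be a rate and $\sigma$ an order. If the series (\ref{series})
converges, then there are a computable stationary measure $P$ and a
$(P,\sigma)$-random sequence violating $\Phi_L$. If it converges effectively,
then $P$ can be chosen ergodic.
\end{theorem}

\begin{theorem}\label{th-mult-neg}
For each $k\ge3$ there are a computable ergodic measure $P$ and a
$(P,4\theta_k)$-random sequence $\omega$ that begins with $1$ and has no
$k$-term arithmetic progression of ones. In particular, $\omega$ is not
$k$-recurrent.
\end{theorem}

\begin{theorem}\label{th-freq-neg}
Let $\sigma$ and $\gamma$ be orders, where $\sigma(n)\le a\log n+O(1)$ for some
$a<1$. There are a computable ergodic measure $P$ and a $(P,\sigma)$-random
sequence $\omega$ that begins with $1$ and satisfies
$$
\liminf_{n\to\infty}\;\frac{2^{\sigma(n)}}{\gamma(n)}\cdot
\frac{N_1(\omega^n)}{n}=0 .
$$
\end{theorem}

The proofs are given in Section~\ref{proofs}. They use one construction,
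described in Section~\ref{constr}. We first draw the consequences.
Theorems~\ref{th-series} and~\ref{th-series-neg} give an exact criterion.

\begin{corollary}\label{cor-series}
Let $L$ be a rate. An order $\sigma$ is a uniform degree of $\Phi_L$ if and
only if the sum (\ref{series}) is infinite. It is a uniform degree of $\Phi_L$
for ergodic measures if and only if this sum is infinite or noncomputable. For
the Poincar\'e recurrence law the sum is $\sum_n2^{-\sigma(n)}$.
\end{corollary}

The two criteria do differ. Let $e_1,e_2,\dots$ be a computable enumeration
without repetitions of an undecidable set of positive integers, and put
$s_j=e_1+\dots+e_j$. Divide the positive integers into consecutive blocks of
lengths $2^{s_j-e_j}$, and let $\sigma=s_j$ on the $j$th block. Then
$\sum_n2^{-\sigma(n)}=\sum_j2^{-e_j}$ is finite and noncomputable.

\begin{corollary}\label{cor-mult}
For $k\ge3$ and an order $\sigma$, the following are equivalent.
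\begin{enumerate}
\item[(i)] For some $c>0$, $c\sigma$ is a uniform degree of $k$-recurrence.
\item[(ii)] For some $c>0$, $c\sigma$ is a uniform degree of $k$-recurrence for
ergodic measures.
\item[(iii)] For some $c>0$, $r_k(n)\le n2^{-c\sigma(n)}$ for infinitely
many~$n$.
\end{enumerate}
\end{corollary}
{\it Proof}. Clearly (i) implies (ii). If (ii) holds, then $4\theta_k-c\sigma$
is unbounded above by Theorem~\ref{th-mult-neg}. By (\ref{theta}), (iii) then
holds with $c/4$. If (iii) holds, then Theorem~\ref{th-mult} gives (i) with any
smaller positive rational constant. $\triangle$

\medskip
Known estimates of $r_k$ now translate into explicit degrees. For large $n$ and
some constants $c,C>0$,
$$
n2^{-C\sqrt{\log n}}\le r_3(n)\le n2^{-c(\log n)^{1/9}} .
$$
The lower bound is Behrend's~\cite{Beh}. The upper bound is the refinement by
Bloom and Sisask~\cite{BS} of the theorem of Kelley and Meka~\cite{KM}; see
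Raghavan~\cite{Rag} for a further improvement. So a small multiple of
$(\log n)^{1/9}$ is a uniform degree of $3$-recurrence, and a large multiple of
$\sqrt{\log n}$ is not. Some positive multiple of $\sqrt{\log n}$ is a uniform
degree exactly when the exponent in Behrend's bound has the right order of
magnitude for infinitely many~$n$.

For general $k$ and large $n$, the bounds of Leng, Sah and Sawhney~\cite{LSS}
and of Rankin~\cite{Ran} give constants $c_k,C_k>0$ with
$$
(\log\log n)^{c_k}\le\theta_k(n)\le C_k(\log n)^{1/\lceil\log k\rceil}.
$$
Hence the law ``$\omega$ is $k$-recurrent for all $k$'' has the uniform degree
$\log\log\log n$, but no uniform degree $(\log n)^\epsilon$ with $\epsilon>0$.
Stronger upper bounds on $r_k$, such as the quasipolynomial ones announced
in~\cite{OAI}, yield larger degrees through Theorem~\ref{th-mult}.

\subsection{Construction}\label{constr}

The data are a computable sequence of even integers $b_j\ge2$ and a computable
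sequence of nonempty digit sets $D_j\subseteq\{0,\dots,b_j/2-1\}$, $j\ge1$. Put
$Q_0=n_0=1$ and, for $j\ge1$,
$$
Q_j=b_1\cdots b_j,\qquad n_j=Q_j/2,\qquad
Z_j=\Bigl\{\sum_{i=1}^jd_iQ_{i-1}:d_i\in D_i\Bigr\}.
$$
All elements of $Z_j$ are less than $n_j$. The reciprocal density of $Z_j$ is
$$
\lambda_j=\frac{Q_j}{|Z_j|}=\prod_{i=1}^j\frac{b_i}{|D_i|}\ge2^j .
$$

Let $W_0$ be the word $1$. For $j\ge1$ let $W_j$ be the word of length $Q_j$
whose ones are at the positions in $Z_j$. Then $W_{j+1}$ consists of $b_{j+1}$
blocks of length $Q_j$. The block with number $d$ is $W_j$ if $d\in D_{j+1}$,
and consists of zeros otherwise.

Given digits $\mathbf d=(d_1,d_2,\dots)\in\prod_jD_j$, put
$z_j=\sum_{i\le j}d_iQ_{i-1}$. The suffix of $W_j$ starting at position $z_j$
has length greater than $n_j$. It is a prefix of the suffix of $W_{j+1}$
starting at $z_{j+1}$. Let $\omega(\mathbf d)$ be the limit of these suffixes.

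\begin{lemma}\label{comb}
Every sequence $\omega=\omega(\mathbf d)$ begins with $1$ and has the following
properties.
\begin{enumerate}
\item[(a)] $N_1(\omega^n)\le2n/\lambda_j$ whenever $j\ge1$ and $n\ge n_j$.
\item[(b)] If $k\ge3$ and no $D_j$ contains a $k$-term progression, then
$\omega$ has no $k$-term progression of ones.
\end{enumerate}
\end{lemma}
{\it Proof}. The first symbol is $1$ because $z_j\in Z_j$. Every prefix of
$\omega$ is a subword of $W_i$ for all large $i$.

For $i\ge j$, the word $W_i$ is a concatenation of copies of $W_j$ and of the
zero word of length $Q_j$. So any $Q_j$ consecutive symbols contain at most
$|Z_j|$ ones. Since $\lceil n/Q_j\rceil\le2n/Q_j$ for $n\ge n_j$, we
obtain~(a).

Let $x_1,\dots,x_k\in Z_i$ satisfy $x_{t-1}+x_{t+1}=2x_t$ for $1<t<k$. No
carries occur in these additions in the mixed radix system $b_1,b_2,\dots$.
Hence the $j$th digits of $x_1,\dots,x_k$ satisfy the same equations. Under the
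assumption of (b), these digits are equal for each $j$. Thus $x_1=\dots=x_k$,
which proves (b). $\triangle$

\begin{proposition}\label{measure}
Let $\sigma$ be an order. If the series
\begin{equation}\label{weights}
\sum_{j=1}^\infty\lambda_j2^{-\sigma(n_{j-1})}
\end{equation}
converges, then there are a computable stationary measure $P$ and digits
$\mathbf d$ such that $\omega(\mathbf d)$ is $(P,\sigma)$-random. If it
converges effectively, then $P$ can be chosen ergodic.
\end{proposition}
{\it Proof}. Let $\nu$ be the distribution of $\omega(\mathbf d)$ when the
digits $d_j\in D_j$ are independent and uniform. Then $z_j$ is uniform on
$Z_j$. For $j\ge1$ and $l(x)\le n_j$,
\begin{equation}\label{nu}
\nu(x)=\frac{|\{z\in Z_j:x\mbox{ occurs in $W_j$ at position }z\}|}{|Z_j|}.
\end{equation}
In particular, $\nu$ is computable.

Put $w_j=c\lambda_j2^{-\sigma(n_{j-1})}$ for $j\ge1$, where the rational $c>0$
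is so small that $w_0=1-\sum_{j\ge1}w_j$ is positive. In both cases we will
construct $P$ such that
\begin{equation}\label{dom}
P(x)\ge w_j\nu(x)/\lambda_j\qquad\mbox{for }j\ge1\mbox{ and }l(x)\le n_j .
\end{equation}

This suffices. Given $x$ of length $n\ge1$, take the least $j\ge1$ with
$n\le n_j$. Then $n\ge n_{j-1}$, and (\ref{dom}) gives
$P(x)\ge c2^{-\sigma(n)}\nu(x)$. For almost all $\mathbf d$, the sequence
$\omega=\omega(\mathbf d)$ satisfies $Km(\omega^n)\ge-\log\nu(\omega^n)-O(1)$.
For any such sequence, $dm_P(\omega^n)\le\sigma(n)+O(1)$.

{\it The stationary measure}. Let $P_j$ be the average of the point masses at
the first $Q_j$ shifts of the periodic sequence $W_jW_j\dots$. Let $\delta$ be
the point mass at $00\dots$. Put
$$
P=w_0\delta+\sum_{j\ge1}w_jP_j=\delta+\sum_{j\ge1}w_j(P_j-\delta).
$$
This measure is stationary, and (\ref{dom}) follows from (\ref{nu}). The number
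$w_0$ may be noncomputable. However, $P_j(1)=1/\lambda_j\le2^{-j}$, so
$|P_j(x)-\delta(x)|\le l(x)2^{-j}$. The second expression for $P$ therefore
shows that $P$ is computable.

{\it The ergodic measure}. If (\ref{weights}) converges effectively, then $w_0$
and $\kappa=\sum_{j\ge0}w_j/Q_j$ are computable. Consider the Markov chain with
states $(j,t)$, where $j\ge0$ and $0\le t<Q_j$. From $(j,t)$ with $t<Q_j-1$ it
moves to $(j,t+1)$. From $(j,Q_j-1)$ it moves to $(i,0)$ with probability
$w_i/(\kappa Q_i)$. The chain is irreducible, and $\pi(j,t)=w_j/Q_j$ is an
invariant probability distribution. Hence the chain started from $\pi$ is
stationary and ergodic.

In the state $(j,t)$, output the symbol of $W_j$ at position $t$. The
distribution $P$ of the output is ergodic, being a factor of the chain. The
numbers $P(x)$ are uniformly lower semicomputable, and their sum over the words
of each fixed length is $1$. So $P$ is computable. Each occurrence of $x$ in
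$W_j$ contributes $w_j/Q_j$ to $P(x)$, and (\ref{dom}) again follows from
(\ref{nu}). $\triangle$

\subsection{Proofs of Theorems~\ref{th-series-neg}--\ref{th-freq-neg}}
\label{proofs}

Two of the proofs use the following special case of the construction. Let
$1=m_0<m_1<\dots$ be any computable sequence of powers of two. Choose the bases
so that $Q_j=2m_j$ for $j\ge1$, and take $D_j=\{0,\dots,b_j/2-1\}$. Then
$n_j=m_j$ and $\lambda_j=2^j$. The series (\ref{weights}) becomes
$2\sum_{j\ge0}2^{j-\sigma(m_j)}$, and Lemma~\ref{comb}(a) gives
\begin{equation}\label{half}
N_1(\omega^n)\le2^{1-j}n\qquad\mbox{for }j\ge1\mbox{ and }n\ge m_j .
\end{equation}

\medskip\noindent
{\it Proof of Theorem~\ref{th-series-neg}}. Use the numbers $m_j$ from
(\ref{mj}). Lemma~\ref{cond} and Proposition~\ref{measure} give a measure $P$
of the required kind and a $(P,\sigma)$-random sequence $\omega$ satisfying
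(\ref{half}). For $j\ge1$ and $m_j\le n<m_{j+1}$ we have $L(n)<2^{j+2}$, so
$L(n)N_1(\omega^n)/n\le8$. Since $\omega$ begins with $1$, it violates
$\Phi_L$. $\triangle$

\medskip\noindent
{\it Proof of Theorem~\ref{th-mult-neg}}. We choose the bases at the scales
where $\theta_k$ roughly doubles, so no regularity of $r_k$ is needed. For
$j\ge1$ put $t_j=2^{j+1}-3$, and let $M_j$ be the least integer with
$\theta_k(M_j)\ge t_j$. Then $M_j\ge2$. By minimality,
$$
\frac{M_j}{r_k(M_j)}\le\frac{2(M_j-1)}{r_k(M_j-1)}<2^{t_j+1}.
$$
Put $b_j=2M_j$. Find by exhaustive search a set
$D_j\subseteq\{0,\dots,M_j-1\}$ of size $r_k(M_j)$ without $k$-term
progressions. Then
$$
\log\lambda_j\le\sum_{i=1}^j(t_i+2)=2^{j+2}-4-j .
$$
For $j\ge2$ we have $n_{j-1}\ge M_{j-1}$, and therefore
$$
4\theta_k(n_{j-1})\ge4t_{j-1}=2^{j+2}-12 .
$$
With $\sigma=4\theta_k$, the $j$th term of (\ref{weights}) is thus at most
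$2^{8-j}$, and the series converges effectively. Proposition~\ref{measure} and
Lemma~\ref{comb}(b) complete the proof. $\triangle$

\medskip\noindent
{\it Proof of Theorem~\ref{th-freq-neg}}. Put $s(q)=\sigma(2^q)$ for $q\ge0$,
and fix a rational $\beta$ with $a<\beta<1$. Since $s(q)-\beta q\to-\infty$,
this function reaches a new minimum infinitely often. So infinitely many $q$
satisfy
\begin{equation}\label{record}
s(q-t)\ge s(q)-\beta t\qquad\mbox{for }0\le t\le q .
\end{equation}

We define $0=q_0<q_1<\dots$ in stages $i=1,2,\dots$. Suppose that
$q_0,\dots,q_p$ have been defined before stage $i$. Search for $q$ satisfying
(\ref{record}) such that, with $J=s(q)-i$,
$$
J>p,\qquad q-J>q_p,\qquad\gamma(2^q)\ge4^i .
$$
Such a $q$ exists because $s(q)$, $q-s(q)$ and $\gamma(2^q)$ all tend to
infinity. Put $q_{J-t}=q-t$ for $0\le t<J-p$.

By (\ref{record}), the indices $j$ added at stage $i$ satisfy
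$$
\sum_{j=p+1}^J2^{j-s(q_j)}\le2^{-i}\sum_{t\ge0}2^{-(1-\beta)t}.
$$
Hence, with $m_j=2^{q_j}$, the series $\sum_j2^{j-\sigma(m_j)}$ converges
effectively. Proposition~\ref{measure} gives a computable ergodic $P$ and a
$(P,\sigma)$-random $\omega$ that begins with $1$ and satisfies (\ref{half}).
At the length $n=m_J=2^q$ chosen at stage $i$,
$$
\frac{2^{\sigma(n)}}{\gamma(n)}\cdot\frac{N_1(\omega^n)}{n}
\le4^{-i}\,2^{s(q)+1-J}=2^{1-i}.
$$
Letting $i\to\infty$ proves the theorem. $\triangle$

\end{document}
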